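# SGD Reaches Every Feature Learning Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a better optimizer take a wide network somewhere that SGD cannot go? We answer this for deep perceptrons with softplus-like activations in the maximal update parametrization.

First, we determine the closure of the set of infinite-width limits of SGD with per-tensor learning rate schedules. It is the whole space of weights that Tensor Programs can describe. The same holds for Adam and for every entrywise optimizer with a linear response at zero, so each of them can imitate all the others.

Second, take any training algorithm that respects the permutation symmetry of neurons and moves the weights a bounded distance. We assume nothing about its data, running time or continuity. After averaging over a spectrally small perturbation of the initialization, its output is matched, neuron by neuron, by one of finitely many SGD runs. The perturbation does not depend on the algorithm, and the list of runs depends on neither the algorithm nor the width. Consequently, every such algorithm is either chaotic or imitable by a bounded number of SGD steps.

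# 1 Introduction

The Tensor Programs framework takes a training procedure and returns its infinite-width limit. Yang and Hu [YH21] carried this out for SGD. Yang and Littwin [YL23] extended it to *entrywise optimizers* such as Adam, whose weight updates are nonlinear outer products. They asked whether adaptivity creates new behavior at large width, and showed that in a coarse sense it does not: a nondegenerate limit either learns features or evolves in function space. They also predicted that future optimizers would stay within reach of the framework [YL23, §2.10.4].

**Which Limits Exist?** A division into two regimes does not tell us whether two optimizers can learn the same features. One step of Adam generally produces an update of infinite rank in the limit, while one step of SGD has finite rank. We show that this difference puts no restriction on where training can end. Up to an arbitrarily small error, SGD on the network itself can execute any Tensor Program and write the result into its own weights.

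**Algorithms That Are Not Programs.** A Tensor Program has a fixed number of lines. Training may instead run for a time that grows with the width, on a growing data set, or search exhaustively for a global minimum. Such procedures can depend erratically on the initialization and need not have a limit. We construct a small perturbation of the initialization that averages out the erratic part of all of them at once. What remains can be produced by SGD.

**Contributions**

- The limits of any regular entrywise optimizer, including SGD and Adam, are dense in the whole state space (Theorem 2.4).
- Finitely many SGD runs approximate the averaged outputs of all bounded equivariant training algorithms, at all large widths (Theorem 2.6).
- We deduce a dichotomy for arbitrary algorithms, an extension to full-rank updates, and a statement about global minimizers of nonconvex losses (Corollaries 2.8–2.10).

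## 1.1 Related Work

**Tensor Programs.** The closest work is [YL23], whose Master Theorem we use. More recent results give convergence rates for programs [AMT26] and scaling rules for further optimizers [GNFV26]. They all start from a specified computation. To our knowledge, no earlier work determines the set of attainable limits of an optimizer. Measuring weights in spectral norm follows [YSB23]. Equivariance as a design principle for optimizers is studied in [LS26].

**Universality of Gradient Descent.** Abbe and Sandon [AS20] emulate learning algorithms by SGD, using a specially built network and initialization. Our network is standard and its initialization is random. Dataset distillation [WZTE18] searches numerically for short synthetic training runs that replace long ones. Steering many particles with one control is the subject of ensemble control [AS22], and approximation by compositions of shears is classical for area-preserving maps [T03].

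**Diagram Expansions.** Tree expansions of iterative algorithms appear in [BLM15]. Montanari and Wein [MW22] reduce constant-degree estimators to trees in a spiked model. Our diagram basis and Lemma 4.3 adapt Jones and Pesenti [JP24]; see also [GJKP26]. Lemma 4.2(b) is a simple graph matrix bound [AMP16]. In these works non-tree diagrams are negligible because of the form of the algorithm or of the task. For an arbitrary algorithm they can dominate, and we have to remove them. We combine noise smoothing [BKS99] with measure-preserving flows on Gaussian space [C83], built with an auxiliary variable as in Nosé–Hoover dynamics [H85].

## 1.2 Notations

Greek indices range over neurons. For $x,y\in\mathbb R^n$, put $\langle x,y\rangle=x^\top y/n$ and $\|x\|=\|x\|_F=\langle x,x\rangle^{1/2}$. For $n\times n$ matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the unnormalized Frobenius norm and inner product. Thus $\|xy^\top/n\|_F=\|x\|\|y\|$. For a tuple of vectors and matrices we add squared norms.

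We write $t_\pm=\max(\pm t,0)$. The notation $r\mathrel{+}=c$ denotes the map that adds $c$ to $r$ and changes nothing else. Constants never depend on $n$.

# 2 Exposition of Main Results

## 2.1 Setup

Fix the depth $L\ge1$ and the input dimension $d\ge1$. The network is

$$h^1=w\xi+b^1,\qquad h^l=W^lx^{l-1}+b^l\ \ (2\le l\le L),\qquad x^l=\phi(h^l),\qquad f=\langle a,x^L\rangle .$$

We regard $w$ as $d$ vectors in $\mathbb R^n$. Initially the entries of $w$ and $a$ are $\mathcal N(0,1)$, those of $W^l$ are $\mathcal N(0,1/n)$, all independent, and the biases are zero. We write $\omega$ for this initialization. A *displacement* $\Delta$ is a change of all the parameters.

**Assumption 2.1.** The activation $\phi$ is $C^2$ with $\phi''>0$. Both $\phi''(z)$ and $\phi(z)-z_+$ tend to $0$ as $|z|\to\infty$.

Softplus at any temperature and Gaussian-smoothed ReLU are examples. The assumption implies that $\phi>0$ and that $\phi'$ is Lipschitz and increases from $0$ to $1$.

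The backward pass is $dx^L=a$, $dh^l=\phi'(h^l)\odot dx^l$ and $dx^{l-1}=W^{l\top}dh^l$. The normalized gradients of the parameter tensors are

$$g_w=dh^1\xi^\top,\qquad g_{W^l}=dh^l\,x^{l-1\top},\qquad g_{b^l}=dh^l,\qquad g_a=x^L .$$

## 2.2 Optimizers

**Definition 2.2.** An entrywise optimizer is a sequence of functions $Q_t:\mathbb R^{t+1}\to\mathbb R$. It is *regular* if each $Q_t$ is Lipschitz, vanishes at $0$, and is differentiable at $0$ with a positive derivative $q_t$ in its last argument.

SGD, momentum, and Adam with $\epsilon>0$ and $\beta_1,\beta_2\in(0,1)$ are regular.

**Definition 2.3.** A *schedule* $\sigma$ is a finite list $(\xi_t,\chi_t,\theta_t,\eta_t)_{0\le t<T}$. Each entry consists of an input $\xi_t\in\{0,e_1,\dots,e_d\}$, an error signal $\chi_t\in\mathbb R$, a parameter tensor $\theta_t$, and a learning rate $\eta_t\ge0$. Let $g_{\theta,s}$ be the normalized gradient of $\theta$ at step $s$ on the input $\xi_s$. Step $t$ changes only $\theta=\theta_t$, by

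$$-\eta_t\,Q_t(\chi_0g_{\theta,0},\dots,\chi_tg_{\theta,t}),$$

with an extra factor $1/n$ if $\theta$ is one of the $W^l$. We write $\Delta^\sigma(\omega)$ for the total displacement.

This is training in the maximal update parametrization ($\mu$P) of [YL23], with per-tensor learning rates. A schedule depends on neither $n$ nor $\omega$.

## 2.3 The Space of Limits

We recall what we need from [YL23, §2.6]. A *program* builds vectors and scalars from $\omega$ by finitely many instructions of three kinds:

- multiply a vector by an initial matrix $W_0^l$ or its transpose;
- average the entries of a vector;
- form $y_\alpha=n^{-r}\sum_{\beta_1,\dots,\beta_r}\psi(\mathbf x_\alpha;\mathbf x_{\beta_1};\dots;\mathbf x_{\beta_r};\mathbf c)$ from earlier vectors $\mathbf x$ and scalars $\mathbf c$, with $r\ge0$ and $\psi$ pseudo-Lipschitz.

Our programs have no initial scalars and respect layers: each vector belongs to one layer, and each slot of $\psi$ takes vectors from one layer.

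The **Master Theorem** attaches a random variable $|x\rangle$, called a *ket*, to every vector. The ket of $y$ above is obtained by putting $|\mathbf x\rangle$ in the first slot, integrating out independent copies in the other slots, and replacing $\mathbf c$ by its limit. The average of any program vector $x$ converges almost surely to $\mathbb E|x\rangle$.

Let $\Sigma_l$ be the $\sigma$-algebra generated by all kets of layer $l$, and let $\mathcal H_l=L^2(\Sigma_l)$. Kets are dense in $\mathcal H_l$. Since $\|W_0^l\|$ is asymptotically bounded, $|x\rangle\mapsto|W_0^lx\rangle$ extends to a bounded operator $\mathcal H_{l-1}\to\mathcal H_l$, whose adjoint is given by $W_0^{l\top}$. We use the same symbols for these operators. The *state space* is

$$\mathcal U=\underbrace{\mathcal H_1^d}_{w}\ \oplus\ \bigoplus_{l=2}^L\underbrace{L^2(\Sigma_l\otimes\Sigma_{l-1})}_{W^l}\ \oplus\ \bigoplus_{l=1}^L\underbrace{\mathcal H_l}_{b^l}\ \oplus\ \underbrace{\mathcal H_L}_{a}.$$

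A state is an infinite-width displacement. Its kernels act as Hilbert–Schmidt operators, and $|x\rangle\langle y|$ denotes a product kernel.

A *program displacement* has program vectors as its vector components, and nonlinear outer products $n^{-1}\psi(\mathbf x_\alpha;\mathbf y_\beta)$ of program vectors, with $\psi$ pseudo-Lipschitz, as its matrix components. Passing to kets gives its state $U\in\mathcal U$. The squared distance between two program displacements is a program scalar, so

$$\|\Delta-\Delta'\|_F\to\|U-U'\|_{\mathcal U}\quad\text{almost surely.}\tag{1}$$

Each $\Delta^\sigma$ is a program displacement. Its state $U^\sigma$ is found by running the schedule on kets, with $Q_t$ applied pointwise to kernels [YL23, §§2.7, 2.9].

**Theorem 2.4 (Universality).** *Adopt Assumption 2.1 and fix a regular optimizer. Then the states $U^\sigma$ are dense in $\mathcal U$. In particular, for every program displacement $\Delta$ and every $\varepsilon>0$, some schedule satisfies $\lim_n\|\Delta^\sigma-\Delta\|_F<\varepsilon$ almost surely.*

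For example, the weights produced by any finite run of Adam, on any data, can be reproduced by SGD. Feature learning is essential here. With frozen gradients, SGD on our $d+1$ inputs could move only in a space of bounded dimension.

## 2.4 Arbitrary Training Algorithms

**Definition 2.5.** A *training algorithm* is a sequence of measurable maps $A_n$ from initializations to displacements that commute with permutations of the neurons in each layer. It is *$R$-bounded* if $\mathbb E\|A_n\|_F^2\le R^2$ for all $n$.

The data and the order of the batches are part of $A_n$ and may vary with $n$. For instance, Adam with $\beta_1^2<\beta_2$ has uniformly bounded $Q_t$. In $\mu$P it is therefore bounded whenever its learning rates have a bounded sum, however many steps it takes.

From now on we adopt Assumption 2.1 and fix a regular optimizer, which the reader may take to be SGD.

**Theorem 2.6 (Main Theorem).** *Let $R,\delta,\varepsilon>0$. There are a finite list of schedules and, for all large $n$, a Markov kernel $\omega\mapsto\omega'$ with the following properties.*

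1. *$\omega'$ has the same law as $\omega$, and $\mathbb E\|\omega'-\omega\|^2\le\delta^2$.*
2. *For every equivariant $A_n$ with $\mathbb E\|A_n\|_F^2\le R^2$, some schedule $\sigma$ in the list satisfies*
$$\mathbb P\Big(\big\|\,\mathbb E[A_n(\omega')\mid\omega]-\Delta^\sigma(\omega)\big\|>\varepsilon\Big)\le\varepsilon .$$

The algorithm enters only through the choice of one item from the list. Its averaged effect on all the weights, for most initializations, is thus specified by a width-independent number of bits.

## 2.5 Consequences

**Definition 2.7.** A sequence of maps $A_n$ is *reproducible* if $\|A_n(\omega)-A_n(\omega')\|\to0$ in probability for every sequence of couplings of two initializations with $\|\omega-\omega'\|\to0$ in probability. Otherwise it is *chaotic*.

We say that *schedules achieve* a property depending on $\varepsilon$ if, for each $\varepsilon>0$, there is a finite list of schedules such that, for every large $n$, one of them has the property with probability at least $1-\varepsilon$.

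**Corollary 2.8 (Dichotomy).** *For a bounded training algorithm, exactly one of the following holds: it is chaotic, or schedules achieve $\|\Delta^\sigma-A_n\|\le\varepsilon$.*

Spectral optimizers with large batches make full-rank updates, which are not bounded in Frobenius norm. For these we can still match the features.

**Corollary 2.9 (Full-Rank Updates).** *Let $A_n$ be a reproducible training algorithm with $\|A_n\|\le R$, and fix finitely many inputs in $\mathbb R^d$. Then schedules achieve that all $h^l(\xi)$ and $f(\xi)$ on these inputs are within $\varepsilon$ of their values after training by $A_n$.*

The last consequence needs no reproducibility. For each $n$, take any finite data set with inputs in the unit ball. Average over it a loss that is 1-Lipschitz in $f$. Let $M_\varepsilon(\omega)$ be the set of displacements that minimize this average to within $\varepsilon$ over the ball $\|\Delta\|_F\le R$.

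**Corollary 2.10 (Global Minimizers).** *Schedules achieve that $\Delta^\sigma$ lies within $\|\cdot\|$-distance $\varepsilon$ of the convex hull of $M_\varepsilon(\omega)$.*

So if the near-minimizers cluster around a single point, a bounded number of SGD steps approaches it, although the loss is not convex.

**Remark 2.11 (Scope).** These are statements about attainable weights. They do not say that SGD and Adam agree when run on the same data. Our schedules encode the target, update one tensor at a time, and may use very large learning rates. We give no bound on their length beyond independence of the width. The proof uses the biases, and it does not cover ReLU, GELU or a single learning rate shared by all tensors.

## 2.6 Proof Sketch

**Part 1.** The bias of each neuron serves as a memory register. Commutators of SGD steps let us apply any function to a register. Forward and backward passes carry indicator functions between layers, so each neuron can record any finite amount of the information in $\Sigma_l$. Rank-one steps then write the target into the weights.

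**Part 2.** An equivariant map has a Hermite expansion indexed by graphs. Trees give program vectors, and pairs of trees give outer products. A little Gaussian noise removes the terms of high degree, but it barely affects a term such as $n^{-1/2}\sum_\beta(nW_{\alpha\beta}^2-1)$. For each remaining unwanted graph we construct a measure-preserving flow that disturbs it while moving the weights by only $O(n^{-1/4})$ in spectral norm. Averaging over these flows leaves the trees.

# 3 Proof of Universality

Until the last step, the optimizer is SGD. We work in $\mathcal U$ and write $h^l,x^l,\dots$ for the kets at the current state.

An SGD step is a map $\theta\mathrel{+}=s\,g_\theta(\xi)$ with $s\in\mathbb R$. It is continuous on $\mathcal U$, because $\phi$ is Lipschitz and $\phi'$ is bounded and continuous. Write $U\rightsquigarrow V$ if $V$ lies in the closure of the set of states reachable from $U$ in finitely many steps. By continuity, this relation is transitive.

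A *move* is a map $M:\mathcal U\to\mathcal U$, not necessarily continuous, with $U\rightsquigarrow M(U)$ for every $U$. Moves are closed under composition and pointwise limits. To *conjugate* a move by an invertible map is to apply that map, then the move, then the inverse map. This gives a move whenever the map and its inverse are moves.

## 3.1 One Neuron

Think of $z$ as a preactivation and $r$ as an outgoing weight.

**Lemma 3.1.** *Let $\mathfrak M$ be a class of Borel maps of the $(r,z)$-plane, each of at most linear growth. Suppose it is closed under composition and under pointwise limits dominated by $C(1+|r|+|z|)$. If it contains*
$$r\mathrel{+}=s\phi(z)\qquad\text{and}\qquad z\mathrel{+}=s\,r\phi'(z)\qquad(s\in\mathbb R),$$
*then it contains $r\mathrel{+}=c$ for every constant $c$, and $z\leftarrow\Psi(z)$ for every Lipschitz $\Psi$.*

*Proof.* Change coordinates by $du/dz=1/\phi'(z)$, normalized so that $u-z\to0$ as $z\to+\infty$. This is possible because $1-\phi'$ is integrable at $+\infty$. Put $F(u)=\phi(z(u))$. Then $F>0$, and $F(u)-u_+$ is bounded and vanishes at $\pm\infty$.

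A family of maps $(r,u)\mapsto(r',u')$ is dominated in the required sense if

$$|r'|+u'_+\le C(1+|r|+u_+),\qquad u'_-\le C(1+|r|+|u|).\tag{2}$$

Indeed, $1+u_+$ is comparable to $1+z_+$, and the function $t\mapsto z(0)-z(-t)$ on $[0,\infty)$ is increasing, concave, subadditive and at most $t$.

*Step 1: shears.* Repeating $z\mathrel{+}=(s/j)r\phi'(z)$ exactly $j$ times is Euler's method for $\dot z=r\phi'(z)$, and it moves $z$ by at most $|sr|$. Letting $j\to\infty$ gives $u\mathrel{+}=sr$.

Now apply $u\mathrel{+}=kr$, then $r\mathrel{+}=-sF(u)/k^2$, then $u\mathrel{+}=-kr$. The result is

$$r'=r-sF(u+kr)/k^2,\qquad u'=u+sF(u+kr)/k .$$

It satisfies (2) for $|k|\ge1$. Letting $k\to\pm\infty$ gives the one-sided shears $u\mathrel{+}=sr_+$ and $u\mathrel{+}=-sr_-$.

*Step 2: squeezes.* Fix $\lambda>0$ and put $p(t)=t+(\lambda-1)t_+$. By Step 1, $\mathfrak M$ contains the composition

$$u_1=u+kr,\qquad r'=r+(\lambda-1)F(u_1)/k,\qquad u'=u_1-p^{-1}(kr').$$

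Here $kr'=p(u_1)-u+e$, where $e=(\lambda-1)(F(u_1)-(u_1)_+)$ is bounded and vanishes as $|u_1|\to\infty$. Thus $u'$ equals $u-e$ times a number between $1$ and $1/\lambda$, and (2) holds.

As $k\to+\infty$, the map converges everywhere. The limit is $(\lambda r,u/\lambda)$ for $r>0$ and $(r,u)$ for $r<0$. As $k\to-\infty$, the two half-planes exchange roles. The composition of the two limits agrees with

$$S_\lambda(r,u)=(\lambda r,u/\lambda)$$

off the line $r=0$. Precede it by $r\mathrel{+}=sF(u)$ and let $s\downarrow0$. Since $F>0$, this gives $S_\lambda$ everywhere.

*Step 3: step functions.* Conjugating by $S_\lambda$ gives $r\mathrel{+}=cF(u/\lambda)$ for every $c$. Letting $\lambda\to\infty$ gives all translations of $r$. Their commutators with $u\mathrel{+}=r$ are the translations of $u$. Taking $c=s\lambda$ and $\lambda\to0$ gives $r\mathrel{+}=su_+$. Both limits satisfy (2).

The indicator of $(c,\infty)$ is a bounded pointwise limit of $K[(t-c)_+-(t-c-1/K)_+]$. Hence $\mathfrak M$ contains $r\mathrel{+}=G(u)$ and $u\mathrel{+}=G(r)$ for every left-continuous step function $G$ with finitely many values.

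*Step 4: erasure.* The maps constructed so far preserve the area $dr\,du$. To contract it, we use the discreteness of SGD. Conjugate $z\mathrel{+}=r\phi'(z)/K$ by $r\mathrel{+}=K$ and let $K\to\infty$. This gives $z\mathrel{+}=\phi'(z)$, which in the coordinate $u$ is a map $J$ satisfying

$$J'(u)=\frac{(1+\phi''(z))\,\phi'(z)}{\phi'(z+\phi'(z))},\qquad J(u)-u=\int_z^{z+\phi'(z)}\frac{dy}{\phi'(y)} .$$

So $J$ is increasing and Lipschitz. The integral is strictly less than $1$. It is also at least $(1+\sup_{y\le z+1}\phi''(y))^{-1}$, which tends to $1$ as $z\to-\infty$. Therefore $\kappa=J'(u_0)$ lies in $(0,1)$ for some $u_0$.

Using translations and conjugation by $S_\lambda$, we obtain

$$u\leftarrow\lambda\big(J(u_0+u/\lambda)-J(u_0)\big),$$

with $r$ unchanged. These maps are increasing, uniformly Lipschitz and fix $0$, so they satisfy (2). Letting $\lambda\to\infty$ gives $u\leftarrow\kappa u$. Iterating gives $u\leftarrow0$.

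*Step 5: arbitrary functions.* Let $Y$ be a step function taking distinct values $y_0,\dots,y_m$ on consecutive intervals $I_0,\dots,I_m$ that partition $\mathbb R$. Apply four maps:

1. add $2Ki$ to $r$ when $u\in I_i$;
2. set $u$ to $0$;
3. add $y_i$ to $u$ when $r\in(2Ki-K,2Ki+K]$;
4. subtract from $r$ a step function of $u$ with values in $[0,2Km]$ that equals $2Ki$ at $y_i$.

If $|r|<K$, the result is $(r,Y(u))$. Otherwise $r$ changes by at most $2Km\le2m|r|$. In both cases the final $u$ is bounded independently of $K$. Letting $K\to\infty$ gives $u\leftarrow Y(u)$. Written in the coordinate $z$, such step functions approximate every Lipschitz $\Psi$ pointwise, with domination. ∎

## 3.2 One Layer

Let $r^L=a$, and let $r^l=W^{l+1\top}1$ for $l<L$. To *add $y$ to $r^l$* means $a\mathrel{+}=y$ if $l=L$, and $W^{l+1}\mathrel{+}=|1\rangle\langle y|$ otherwise. This does not affect $h^l$.

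**Lemma 3.2.** *For every layer $l$ and every allowed input, the following are moves:*

*(a) adding a constant to $r^l$;*

*(b) $b^l\mathrel{+}=\Psi(h^l)-h^l$ for Lipschitz $\Psi$, and in particular $b^l\mathrel{+}=c$;*

*(c) an SGD step on $w$, $W^j$ or $b^j$ with $j\le l$, computed with $dx^l$ replaced by the constant $1$.*

*Proof.* We use downward induction on $l$. We first claim that the steps in (c) computed with $dx^l=r^l$ are moves, and that so is adding $sx^l$ to $r^l$.

For $l=L$ these are ordinary SGD steps. For $l<L$, take the moves (c) of layer $l+1$ and conjugate them by $b^{l+1}\mathrel{+}=c$. As $c\to\infty$, we have $dh^{l+1}=\phi'(h^{l+1}+c)\to1$ in $L^2$. Hence $dx^l\to r^l$, and the step on $W^{l+1}$ tends to $s|1\rangle\langle x^l|$. This proves the claim.

Any Borel planar map of linear growth acts on states: apply it pointwise to $(r^l,h^l)$, and add the resulting increments to $r^l$ and $b^l$. This action respects composition. By dominated convergence, the planar maps that act as moves form a class as in Lemma 3.1. By the claim, this class contains the two generators. So (a) and (b) hold.

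Finally, take a step computed with $dx^l=r^l$, give it size $s/K$, and conjugate it by adding $K$ to $r^l$. The gradients in (c) are continuous and linear in $dx^l$. Letting $K\to\infty$ proves (c). ∎

## 3.3 Biases as Registers

Define the *gate* of layer $l$ by $\gamma^l=\mathbf 1\{b^l>0\}$.

**Lemma 3.3.** *The following are moves, for all $s\in\mathbb R$ and all meaningful indices.*

- **Compute:** $b^l\leftarrow\Psi(b^l)$, *for Borel $\Psi$ of at most linear growth.*
- **Read:** $b^l\mathrel{+}=sW^l\gamma^{l-1}$, $\ b^l\mathrel{+}=sW^{l+1\top}\gamma^{l+1}$, $\ b^1\mathrel{+}=s\,we_k$, $\ b^L\mathrel{+}=sa$.
- **Write:** $W^l\mathrel{+}=s|\gamma^l\rangle\langle\gamma^{l-1}|$, $\ w\mathrel{+}=s\gamma^1e_k^\top$, $\ a\mathrel{+}=s\gamma^L$.

*Proof.* Conjugating by $b^{l-1}\mathrel{+}=-c$ and letting $c\to\infty$ sends $x^{l-1}$ to $0$ in $L^2$, and so replaces $h^l$ by $b^l$. For $l=1$, the input $\xi=0$ has the same effect. We call this *isolating layer $l$*.

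Isolating layer $l$ in Lemma 3.2(b) gives Compute for Lipschitz $\Psi$. The general case follows state by state, since Lipschitz functions are dense in $L^2$ of the law of $b^l$.

We now have two ways to produce gates.

(i) Suppose a move leaves $b^l$ unchanged and uses $b^l$ only through $\phi'(h^l)$. Conjugate it by $b^l\leftarrow K^2b^l-K$. As $K\to\infty$, this replaces $\phi'(h^l)$ by $\gamma^l$.

(ii) Suppose that, for every $s$, a move adds to some tensor $s$ times a continuous linear function of $x^l$. Suppose also that this function depends neither on that tensor nor on $b^1,\dots,b^l$, and that the move leaves $x^l$ unchanged. Isolate layer $l$, so that $x^l$ becomes $\phi(b^l)$. Conjugating by two affine maps of $b^l$ and taking the difference replaces it by
$$\phi(K^2b^l-K+1)-\phi(K^2b^l-K),$$
which converges boundedly to $\gamma^l$.

For $s>-1$, divide $b^l$ by $1+s$ and apply Lemma 3.2(b) with $\Psi(z)=(1+s)z$. The net effect is $b^l\mathrel{+}=sW^lx^{l-1}$, or $b^1\mathrel{+}=sw\xi$ when $l=1$. Repetition gives all real $s$. Applying (ii) to layer $l-1$, or taking $\xi=e_k$, gives the first and third Reads.

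Lemma 3.2(c) for layer $l+1$ gives $b^l\mathrel{+}=s\phi'(h^l)\,W^{l+1\top}\phi'(h^{l+1})$. Apply (i) to layer $l+1$. Then remove the factor $\phi'(h^l)$ by conjugating with $b^l\mathrel{+}=c$ and letting $c\to\infty$. This gives the second Read. The same conjugation of the ordinary step on $b^L$ gives the fourth.

For the Writes, start from the moves $W^l\mathrel{+}=s|\phi'(h^l)\rangle\langle x^{l-1}|$, $\ w\mathrel{+}=s\phi'(h^1)e_k^\top$ and $a\mathrel{+}=sx^L$. Apply (i) to each factor $\phi'$, and then (ii) to each factor $x$. ∎

## 3.4 Proof of Theorem 2.4

Let $P=(P_1,\dots,P_L)$ be finite measurable partitions, one for each layer. A state *codes* $P$ if $w$, $a$ and all $W^l$ have their initial values and the level sets of $b^l$ are the cells of $P_l$. The initial state codes the trivial partitions. Using Compute, we can relabel the cells so that $\gamma^l$ is the indicator of any chosen union of cells.

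**Refining the code.** Let $y\in\mathcal H_l$ be an initial vector of layer $l$, or one of $W_0^l\mathbf 1_E$ and $W_0^{l+1\top}\mathbf 1_E$, where $E$ is a union of cells in the appropriate adjacent layer. Let $c\in\mathbb R$. We claim that from a state coding $P$ we can reach, in the sense of $\rightsquigarrow$, a state coding the refinement of $P_l$ by $\{y>c\}$.

Set the adjacent gate to $\mathbf 1_E$ if needed. Label the cells of $P_l$ by $K,2K,\dots$, and Read $y$ into $b^l$. On the event $|y|<K/2$, the new value of $b^l$ determines both the old cell and whether $y>c$. Use Compute to assign distinct values, independent of $K$, to these finitely many possibilities, and $0$ to any other value of $b^l$. As $K\to\infty$, the result converges in $L^2$ to the desired code. This proves the claim.

**The codes contain all information.** Call $P$ *constructible* if it arises from the trivial partitions by finitely many such refinements. Concatenating two sequences of refinements shows that any two constructible tuples have a common constructible refinement. Hence the unions of cells in layer $l$ form an algebra of sets. Let $\mathcal F_l$ be the $\sigma$-algebra it generates.

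The initial vectors of layer $l$ are $\mathcal F_l$-measurable. Indicators of sets in the algebra span a dense subspace of $L^2(\mathcal F_l)$. Since $W_0^l$ is bounded, it follows that $W_0^l$ maps $L^2(\mathcal F_{l-1})$ into $L^2(\mathcal F_l)$, and its transpose maps $L^2(\mathcal F_l)$ into $L^2(\mathcal F_{l-1})$. A nonlinear instruction produces a function of earlier kets of the same layer. By induction along a program, every ket of layer $l$ is $\mathcal F_l$-measurable. Thus $\mathcal F_l=\Sigma_l$ up to null sets.

**Writing the target.** Every $U\in\mathcal U$ can therefore be approximated by a state whose vectors are constant on the cells of a constructible $P$, and whose kernels are constant on products of cells. First reach a state coding $P$. Then Write each cell, or product of cells, with the required coefficient. Writes leave the biases unchanged. Finally, use Compute to give the biases their target values. This shows $0\rightsquigarrow U$, which is the theorem for SGD.

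**Other optimizers.** Given an SGD schedule, replace $\chi_t$ by $\lambda^{T-t}\chi_t$ and $\eta_t$ by $\eta_t/(q_t\lambda^{T-t})$. Step $t$ of the regular optimizer becomes

$$-\frac{\eta_t}{q_t}\,Q_t^{(\lambda)}\big(\lambda^t\chi_0g_{\theta,0},\ \lambda^{t-1}\chi_1g_{\theta,1},\ \dots,\ \chi_tg_{\theta,t}\big),\qquad Q_t^{(\lambda)}(y)=\frac{Q_t(\lambda^{T-t}y)}{\lambda^{T-t}} .$$

The functions $Q_t^{(\lambda)}$ are uniformly Lipschitz, vanish at $0$, and converge pointwise to the derivative of $Q_t$ at $0$ as $\lambda\downarrow0$. By induction on $t$ and dominated convergence, the step tends in $L^2$ to the SGD step. So the states are dense for this optimizer too. The finite-width statement follows from (1). ∎

# 4 Proof of the Main Theorem

Let $g$ be the standard Gaussian vector that lists the entries of $w_0$, $a_0$ and all $\sqrt n\,W_0^l$. We identify functions of $g$ with functions of $\omega$. For vector- or matrix-valued $B$, write $\|B\|_{L^p}=(\mathbb E\|B\|_F^p)^{1/p}$. By Gaussian hypercontractivity, a Hilbert-valued polynomial of degree $k$ satisfies $\|B\|_{L^p}\le(p-1)^{k/2}\|B\|_{L^2}$ for $p\ge2$. So every $L^2$ estimate for polynomials below holds in all $L^p$ with $p<\infty$.

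## 4.1 Diagrams

A *diagram* $\Gamma$ is a finite multigraph with the following structure.

- Each vertex belongs to a layer, and edges join adjacent layers.
- A vertex may carry *marks*, with repetition. Each mark names an initial vector of that layer.
- There are zero, one or two *roots*. Two roots must lie in adjacent layers.
- Every non-root vertex has an edge or a mark.

Edges and marks are called *items*, and the degree $|\Gamma|$ is their number. Parallel edges count as a cycle.

A *labeling* $\pi$ sends the vertices injectively to neurons of their layers. It assigns to each item $e$ a coordinate $\pi(e)$ of $g$. Let $H_\pi=\prod_c\mathrm{He}_{k_c}(g_c)$, where $k_c$ counts the items sent to $c$ and $\mathrm{He}_k$ is the monic Hermite polynomial. If $\Gamma$ has $m$ non-root vertices, define

$$Z^\Gamma_{\boldsymbol\alpha}=n^{-m/2}\sum_{\pi:\ \text{roots}\mapsto\boldsymbol\alpha}H_\pi ,$$

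with an extra factor $1/n$ when there are two roots. This is a scalar, a vector or a matrix.

The Hermite coefficients of an equivariant map are constant on permutation orbits, and the orbits correspond to isomorphism classes of diagrams. Thus, for large $n$, the $Z^\Gamma$ with $|\Gamma|\le D$ and appropriate roots form an orthogonal basis of the equivariant polynomials of degree at most $D$. Counting labelings shows that $\|Z^\Gamma\|_{L^2}^2$ tends to a constant $\nu_\Gamma>0$.

To estimate moments, take several diagrams, called *copies*, with prescribed root labels and with $2M$ non-root vertices in total. A tuple of labelings is *matched* if every coordinate used by one copy is also used by another. A product of the $H_\pi$ has bounded expectation, and this expectation vanishes unless the tuple is matched. A matched tuple is *tight* if no non-root vertex receives a root label and every other label in use occurs in exactly two copies.

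**Lemma 4.1.** *There are $O(n^M)$ matched tuples, of which $O(n^{M-1})$ are not tight. In a tight tuple, suppose the label of a root of copy $i$ occurs only in copies $i$ and $j$. Take a path in copy $i$ that starts at this root and has no root in its interior. Then every label on the path occurs in copy $j$.*

*Proof.* In a matched tuple, each label that is not a root label is carried by at least two non-root vertices. So there are at most $M$ such labels, with equality exactly for tight tuples. This gives both counts.

For the last claim, walk along the path. If the current label occurs only in copies $i$ and $j$, the next edge must be matched by copy $j$. So the next label occurs in copy $j$. If its vertex is not a root, tightness excludes every other copy, and the argument continues. ∎

Call a two-rooted diagram *linked* if its roots lie in the same component. Write $x\otimes c=cx$ for a scalar $c$, and $x\otimes y=xy^\top/n$ for a vector $y$.

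**Lemma 4.2.**

*(a) Let $\Gamma$ be the disjoint union of a connected one-rooted diagram $\Gamma_1$ and a diagram $\Gamma_2$ with at most one root. Then $\|Z^\Gamma-Z^{\Gamma_1}\otimes Z^{\Gamma_2}\|_{L^2}=O(n^{-1/2})$.*

*(b) If $\Gamma$ is linked, its operator norm satisfies $\mathbb E\|Z^\Gamma\|^4=O(1/n)$.*

*Proof.* (a) An entry of the difference is a sum over pairs of labelings of $\Gamma_1$ and $\Gamma_2$ whose images intersect. Its square involves four copies, $\Gamma_1,\Gamma_2,\Gamma_1,\Gamma_2$. In a tight tuple, Lemma 4.1 would confine all labels of copy 1 to copies 1 and 3. This contradicts the intersection with copy 2. So no contributing tuple is tight, which gains a factor $1/n$.

(b) Bound $\|Z\|^4$ by $\sum Z_{\alpha\beta}Z_{\alpha'\beta}Z_{\alpha'\beta'}Z_{\alpha\beta'}$. Each term has expectation $O(n^{-4})$, and $O(n^3)$ terms have $\alpha=\alpha'$ or $\beta=\beta'$. For any other term, consider a tight tuple. The label $\alpha$ occurs only in the first and fourth copies. The path between the roots of the first copy then forces $\beta$ to occur in the fourth, which is impossible. So each of these terms has expectation $O(n^{-5})$. ∎

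A *tree* is a connected one-rooted diagram without cycles. A *forest* is a tree, or a two-rooted diagram that is the disjoint union of two trees.

**Lemma 4.3.** *For every tree $\tau$ there is a program vector $p^\tau$, polynomial in $g$, with $\|Z^\tau-p^\tau\|_{L^2}=O(n^{-1/2})$.*

*Proof.* Define the program vector $y^\tau$ recursively as the entrywise product of the following factors:

- $\mathrm{He}_k(v)$ for each initial vector $v$ that marks the root $k$ times;
- $W_0y^{\tau'}$ or $W_0^\top y^{\tau'}$, as the layers require, for each child subtree $\tau'$.

If $\tau$ has $E$ edges, then $y^\tau_\alpha$ is $n^{-E/2}$ times a sum over all layer-preserving maps of the vertices that send the root to $\alpha$. The injective maps contribute exactly $Z^\tau_\alpha$.

Group the other maps by the vertices they identify. Fix a quotient graph with $V$ non-root vertices, and expand its summand in Hermite polynomials. In each resulting term, edge multiplicities have dropped by even numbers. Suppose $I$ non-root vertices are left with no item, and let $\Gamma$ be the diagram obtained by deleting them. This term contributes

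$$(c+O(1/n))\,n^{(V+I-E)/2}\,Z^\Gamma$$

for a constant $c$.

Choose a rooted spanning tree of the quotient. The edge from each non-root vertex to its parent has multiplicity at least $1$, and at least $2$ if the vertex is deleted. Hence $E\ge V+I$. If equality holds, there are no other edges, and every surviving non-root vertex keeps its single parent edge. Then $\Gamma$ is a tree with fewer edges than $\tau$.

So $y^\tau$ equals $Z^\tau$, plus a fixed combination of trees with fewer edges, plus $O(n^{-1/2})$. Induction on $E$ completes the proof. ∎

For a two-rooted forest $\tau=\tau_1\sqcup\tau_2$, put $p^\tau=p^{\tau_1}\otimes p^{\tau_2}$. For every forest, put $e^\tau=p^\tau/\sqrt{\nu_\tau}$. By Lemmas 4.2(a) and 4.3, the $e^\tau$ of a given shape are asymptotically orthonormal in $L^2$.

**Lemma 4.4.** *Suppose $\|\omega-\omega'\|\to0$ in probability for a sequence of couplings. Then every program vector and every program displacement changes by $o_{\mathbb P}(1)$ in $\|\cdot\|_F$. For a forest $\tau$, moreover, $\|Z^\tau(\omega)-Z^\tau(\omega')\|_{L^4}\to0$.*

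*Proof.* We use induction along the program. For matrix multiplication,
$$\|Wx-W'x'\|\le\|W\|\|x-x'\|+\|W-W'\|\|x'\|.$$
By the Master Theorem, all empirical moments of program vectors are bounded in probability. The pseudo-Lipschitz bound and Cauchy–Schwarz therefore make the average of $|\psi-\psi'|$ over all its indices $o_{\mathbb P}(1)$. Interpolating with the fourth moment does the same for the average of $|\psi-\psi'|^2$. This handles the remaining instructions and nonlinear outer products. The last claim follows from Lemmas 4.2(a) and 4.3 and the boundedness of all moments. ∎

## 4.2 Flows That Are Small in Spectral Norm

We attach a flow to each diagram $\Gamma$ of the following two kinds.

1. $\Gamma$ has one root, and the root's component contains a cycle. Choose an edge $e$ on such a cycle, and put $N=n$.
2. $\Gamma$ is nonempty and has no root. Choose any item $e$, and put $N=1$.

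Let $H_{\pi,e}$ be $H_\pi$ with the item $e$ omitted, and let $\mathbf e_c$ be the unit vector of coordinate $c$. Define vector fields on $g$-space by

$$\Phi^e_\alpha=n^{-m/2}\sum_{\pi:\ \text{root}\mapsto\alpha}H_{\pi,e}\,\mathbf e_{\pi(e)},\qquad \alpha=1,\dots,N,$$

omitting the root condition in the second case. Since $(x-\partial_x)\mathrm{He}_{k-1}=\mathrm{He}_k$, we have $g\cdot\Phi^e_\alpha-\operatorname{div}\Phi^e_\alpha=Z^\Gamma_\alpha$. Introduce an independent standard Gaussian $s\in\mathbb R^N$ and solve

$$\dot g=\sum_\alpha s_\alpha\Phi^e_\alpha(g),\qquad \dot s=-Z^\Gamma(g).\tag{3}$$

A subscript $u$ will denote evaluation at time $u$ of this flow.

**Lemma 4.5.** *Almost every solution of (3) exists for all time, and the flow preserves the Gaussian law of $(g,s)$. Moreover:*

*(a) the pair $(g_0,g_u)$ is exchangeable;*

*(b) $(\mathbb E\|\omega_u-\omega_0\|^2)^{1/2}\le Cn^{-1/4}|u|$;*

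*(c) if $\Gamma$ is connected and of the first kind, then $\|Z^\Gamma_u-Z^\Gamma_0\|_{L^4}\le C|u|$.*

*Proof.* The Gaussian divergence of the field in (3) is $s\cdot Z^\Gamma-s\cdot Z^\Gamma=0$. By Liouville's theorem, the local flow preserves the measure wherever it is defined. The expected length of a trajectory up to the smaller of $T$ and its lifetime is therefore at most $T$ times the mean speed, which is finite. So almost no trajectory explodes, in either time direction.

(a) The curve $(g_{-u},-s_{-u})$ also solves (3). Hence $(g_0,g_u)$ has the law of $(g_0,g_{-u})$. By stationarity, this is the law of $(g_u,g_0)$.

(b) By stationarity it suffices to bound $\dot\omega$ at time $0$. For the first kind, only one matrix moves. Its velocity is exactly $Z^{\Gamma'}$, where $\Gamma'$ is obtained by deleting $e$, marking the old root with the new Gaussian vector $s$, and making the endpoints of $e$ the roots. Since $e$ lay on a cycle, $\Gamma'$ is linked. The proof of Lemma 4.2(b) applies unchanged with the additional vector $s$.

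For the second kind, the squared Euclidean norm of $\Phi^e$ is a sum over pairs of labelings that agree on $e$. Every pair with nonzero expectation is matched, so the mean is $O(1)$. Since $\|\dot\omega\|$ is at most $n^{-1/2}$ times the Euclidean norm of $\dot g$, we get $\mathbb E\|\dot\omega\|^2=O(1/n)$.

(c) We have $\nabla Z^\Gamma_\alpha=\sum_{e'}\Phi^{e'}_\alpha$, where the sum runs over all items. Thus

$$\mathbb E(\dot Z^\Gamma_\alpha)^2\le C\sum_{e'}\sum_\beta\mathbb E\big(\Phi^{e'}_\alpha\cdot\Phi^e_\beta\big)^2 .$$

Each square expands over four copies of $\Gamma$, rooted at $\alpha,\beta,\alpha,\beta$. Copies 1 and 2 share their omitted coordinate, and so do copies 3 and 4. Hence every contributing tuple is matched, and the term $\beta=\alpha$ is $O(1)$. For $\beta\ne\alpha$, a tight tuple would confine the labels of copy 1 to copies 1 and 3, which is impossible. Each such term is therefore $O(1/n)$. So $\|\dot Z^\Gamma\|_{L^2}=O(1)$, and hypercontractivity and stationarity give (c). ∎

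Call a rooted diagram *bad* if it is neither a forest nor linked. The next lemma says that a map which the flows barely change has almost no bad component.

**Lemma 4.6.** *Fix $D$ and $\rho\in(0,1]$. Let $B$ be vector- or matrix-valued, with $\|B\|_{L^2}\le1$. Suppose $\|B_u-B_0\|_{L^2}\le\rho$ for $0\le u\le1$ along the flow of every diagram of degree at most $D$. Then every bad $\Gamma$ of degree at most $D$ and of the same shape as $B$ satisfies*
$$|\mathbb E\langle B,Z^\Gamma\rangle|\le C_D\sqrt\rho+o(1),$$
*uniformly in $B$.*

*Proof.* Consider the flow of a diagram $\Lambda$, and let $F(g)\in\mathbb R^N$. At every time, $s_u$ is centered and independent of $g_u$, so $\mathbb E\langle F_u,s_u\rangle=0$. Combining this with $s_1=s_0-\int_0^1Z^\Lambda_u\,du$ and stationarity gives

$$\mathbb E\langle F,Z^\Lambda\rangle=\mathbb E\langle F_1-F_0,s_0\rangle-\int_0^1\mathbb E\langle F_1-F_u,Z^\Lambda_u\rangle\,du .\tag{4}$$

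A bad diagram falls into one of three cases.

*Case 1: there is one root, and its component has a cycle.* Apply (4) with $\Lambda=\Gamma$ and $F=B$. Cauchy–Schwarz gives the bound $C\rho$.

*Case 2: $\Gamma=\tau\sqcup\Lambda$, with $\tau$ a forest and $\Lambda$ nonempty and unrooted.* By Lemma 4.2(a), $Z^\Gamma=Z^\tau Z^\Lambda+o(1)$ in $L^2$. Apply (4) to the scalar $F=\langle B,Z^\tau\rangle$, writing

$$F_1-F_u=\langle B_1-B_u,Z^\tau_1\rangle+\langle B_u,Z^\tau_1-Z^\tau_u\rangle .$$

By Lemmas 4.4 and 4.5(b), $\sup_{u\in[0,1]}\|Z^\tau_1-Z^\tau_u\|_{L^4}\to0$. Hölder's inequality with exponents $2,4,4$ gives the bound $C\rho+o(1)$.

*Case 3: there are two roots in different components, and one of these components, $\Lambda$, has a cycle.* Transposing if necessary, assume that $\Lambda$ contains the row root. Put $X=Z^\Lambda$ and $Y=Z^{\Gamma\setminus\Lambda}$. By Lemma 4.2(a), $\mathbb E\langle B,Z^\Gamma\rangle=\mathbb E\langle X,BY\rangle+o(1)$.

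Run the flow of $\Lambda$ for a time $h\le1$. Since $\mathbb E\langle s_h,B_hY_h\rangle=0$,

$$\int_0^h\mathbb E\langle X_u,B_hY_h\rangle\,du=\mathbb E\langle s_0,(B_h-B_0)Y_h\rangle+\mathbb E\langle B_0^\top s_0,Y_h\rangle .$$

By Lemma 4.5(c), the left side is $h\,\mathbb E\langle X,BY\rangle+O(h^2)$. The first term on the right is $O(\rho)$. The second is $O(n^{-1/2})$, because $\mathbb E\|B_0^\top s_0\|^2=\mathbb E\|B\|_F^2/n$. Taking $h=\sqrt\rho$ finishes the proof. ∎

## 4.3 Averaging Leaves Only Forests

**Proposition 4.7.** *Fix $t>0$ and $D\ge1$. There are law-preserving Markov kernels $\omega\mapsto\omega'$ with $\limsup_n\mathbb E\|\omega'-\omega\|^2\le Ct$, where $C$ depends only on $L$ and $d$, that have the following property. For all large $n$, every equivariant vector- or matrix-valued $A$ with $\|A\|_{L^2}\le1$ satisfies*

$$\mathbb E\,\Big\|\,\mathbb E[A(\omega')\mid\omega]-\sum_{\text{forests }|\tau|\le D}\mathrm e^{-t|\tau|}\;\mathbb E\langle A,e^\tau\rangle\;e^\tau(\omega)\Big\|^2\le\mathrm e^{-2tD}.$$

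*Proof.* Let $J$ be the number of flows attached to diagrams of degree at most $D$. Let $K_j$ be the Markov operator that draws a fresh $s$ and runs flow $j$ for a uniform time in $[0,1]$. It preserves the Gaussian law and equivariance. It is self-adjoint by Lemma 4.5(a). Hence

$$K=\tfrac12I+\tfrac1{2J}\textstyle\sum_jK_j$$

has spectrum in $[0,1]$. Let $T_t$ be the Ornstein–Uhlenbeck operator, which replaces $g$ by $\mathrm e^{-t}g+\sqrt{1-\mathrm e^{-2t}}\,\tilde g$ with $\tilde g$ independent. It multiplies Hermite terms of degree $k$ by $\mathrm e^{-tk}$.

Our kernel takes one Ornstein–Uhlenbeck step and then $m$ steps of $K$, where the constant $m$ is chosen below. Thus $\mathbb E[A(\omega')\mid\omega]=T_tB$, with $B=K^mA$. The first step has mean squared length at most $2t\,\mathbb E\|\omega\|^2\le Ct$. By Lemma 4.5(b), the other steps add $o(1)$.

The spectral theorem gives

$$\mathbb E\langle B,(I-K)B\rangle\le\max_{0\le\lambda\le1}\lambda^{2m}(1-\lambda)\le\frac1{2m}.$$

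Put $\rho_j(u)=\|B_u-B_0\|_{L^2}$ along flow $j$. Then

$$\tfrac12\int_0^1\rho_j(u)^2\,du=\mathbb E\langle B,(I-K_j)B\rangle\le J/m .$$

Stationarity gives $\rho_j(u)\le\rho_j(v)+\rho_j(|u-v|)$. Averaging over $v\in[0,1]$ yields $\rho_j(u)\le3\sqrt{2J/m}$ for all $u\in[0,1]$.

Now split $T_tB$ into four parts.

- The terms of degree above $D$ have $L^2$ norm at most $\mathrm e^{-t(D+1)}$.
- The bad diagrams contribute at most $C_Dm^{-1/4}+o(1)$, by Lemma 4.6.
- The linked diagrams have bounded coefficients. By Lemma 4.2(b), they contribute $o(1)$ in root mean square operator norm.
- For a forest, $\mathbb E\langle B,e^\tau\rangle=\mathbb E\langle A,K^me^\tau\rangle=\mathbb E\langle A,e^\tau\rangle+o(1)$, by Lemma 4.4. So the forests give the stated sum, up to $o(1)$.

All these estimates are uniform in $A$. Choose $m\ge18J$ so large that $C_Dm^{-1/4}<\mathrm e^{-tD}-\mathrm e^{-t(D+1)}$. ∎

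## 4.4 Proof of Theorem 2.6

Choose $t$ with $Ct<\delta^2$, and apply Proposition 4.7 to each vector and matrix component of $A_n$. The same kernel serves all of them. For $D$ large, Markov's inequality shows that $\mathbb E[A_n(\omega')\mid\omega]$ is within $\varepsilon/3$ of a program displacement $\Delta_c$, except with probability $\varepsilon/3$. The components of $\Delta_c$ have the form $\sum_{|\tau|\le D}c_\tau e^\tau$. For large $n$, the coefficient vector $c$ lies in the ball of radius $2R$ of a fixed finite-dimensional space.

The $e^\tau$ are bounded in $L^2$. So this ball has a finite net such that replacing $c$ by the nearest net point changes $\Delta_c$ by at most $\varepsilon/3$, except with probability $\varepsilon/3$. For each net point $c'$, Theorem 2.4 supplies a schedule with $\lim_n\|\Delta^\sigma-\Delta_{c'}\|_F<\varepsilon/3$ almost surely. These finitely many schedules form the required list. ∎

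## 4.5 Proofs of the Corollaries

Suppose $A_n$ is reproducible and $\mathbb E\|A_n\|^2$ is bounded. Then for each $\varepsilon'>0$ there is a $\delta>0$ such that, for all large $n$ and all couplings,

$$\mathbb E\|\omega-\omega'\|^2\le\delta^2\quad\Longrightarrow\quad\mathbb E\big\|A_n(\omega)-\mathbb E[A_n(\omega')\mid\omega]\big\|\le\varepsilon' .\tag{5}$$

Otherwise, there would be violating couplings along a sequence $n\to\infty$ with $\delta\to0$. Reproducibility and uniform integrability would give $\mathbb E\|A_n(\omega)-A_n(\omega')\|\to0$ along this sequence, contradicting Jensen's inequality.

*Proof of Corollary 2.8.* If $A_n$ is reproducible, combine (5) with Markov's inequality and Theorem 2.6. Conversely, every $\Delta^\sigma$ is reproducible by Lemma 4.4. If finite lists of schedules approximate $A_n$ to every accuracy, the triangle inequality shows that $A_n$ is reproducible too. ∎

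*Proof of Corollary 2.9.* The trained activations $x^l(\xi)$ are equivariant and reproducible, with bounded second moments. Fix $\varepsilon'>0$. By (5) and Proposition 4.7, there is a $D$ such that, with probability at least $1-\varepsilon'$ for large $n$, each of them is within $\varepsilon'$ of the span of the trees $e^\tau$ of its layer with $|\tau|\le D$.

Let $\Pi_l=\sum_\tau e^\tau\otimes e^\tau$, summed over these trees. By the Master Theorem and asymptotic orthonormality, their Gram matrix tends to the identity. So $\Pi_l$ is within $o_{\mathbb P}(1)$ of the orthogonal projection onto their span.

Replace each matrix displacement $\Delta W^l$ of $A_n$ by $\Delta W^l\,\Pi_{l-1}$. The new algorithm is equivariant, reproducible and bounded in Frobenius norm. Its matrix displacements have operator norm at most $R+o_{\mathbb P}(1)$. Induction over the layers shows that the preactivations and outputs change by at most $C\varepsilon'+o_{\mathbb P}(1)$ on the event above, with $C$ independent of $D$. Now apply Corollary 2.8 to the new algorithm. ∎

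*Proof of Corollary 2.10.* Choose a measurable minimizer, and symmetrize this choice by averaging over the permutation group. The result is an equivariant map with $\|A_n\|_F\le R$ whose value at $\omega$ lies in the convex hull of $M_0(\omega)$.

On sets that are bounded in $\|\cdot\|$, the loss is Lipschitz in the parameters, uniformly in $n$. Also $\|\omega\|\le C$ with probability tending to $1$. So there is a constant $c>0$ such that $M_0(\omega')\subseteq M_\varepsilon(\omega)$ whenever both initializations have norm at most $C$ and $\|\omega-\omega'\|\le c\varepsilon$.

For the kernel of Theorem 2.6, this condition fails with probability at most $\delta^2/(c\varepsilon)^2+o(1)$. The expected distance from $\mathbb E[A_n(\omega')\mid\omega]$ to the convex hull of $M_\varepsilon(\omega)$ is at most $2R$ times that probability. Take $\delta$ small and apply Theorem 2.6 with accuracy $\varepsilon/2$. ∎

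# References

[AMP16] K. Ahn, D. Medarametla, A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

[AMT26] A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of Tensor Programs. arXiv:2607.06290. See also the sequel, arXiv:2612.37191.

[AS20] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[AS22] A. Agrachev, A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. J. Dyn. Control Syst., 2022.

[BKS99] I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. Publ. Math. IHÉS, 1999.

[BLM15] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. Ann. Appl. Probab., 2015.

[C83] A. B. Cruzeiro. Équations différentielles sur l'espace de Wiener et formules de Cameron–Martin non-linéaires. J. Funct. Anal., 1983.

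[GJKP26] N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

[GNFV26] A. Gupta, M. Ngom, S. Foreman, V. Vishwanath. Extending μP: spectral conditions for feature learning across optimizers. arXiv:2602.20937.

[H85] W. G. Hoover. Canonical dynamics: equilibrium phase-space distributions. Phys. Rev. A, 1985.

[JP24] C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881.

[LS26] T. T.-K. Lau, W. Su. Symmetry-compatible principle for optimizer design. arXiv:2605.18106.

[MW22] A. Montanari, A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

[T03] D. Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. Nonlinearity, 2003.

[WZTE18] T. Wang, J.-Y. Zhu, A. Torralba, A. A. Efros. Dataset distillation. arXiv:1811.10959.

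[YH21] G. Yang, E. J. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522.

[YL23] G. Yang, E. Littwin. Tensor Programs IVb: adaptive optimization in the infinite-width limit. arXiv:2308.01814.

[YSB23] G. Yang, J. B. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813.
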